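# The Exact Pareto Frontier between Regret and Estimation in Capacitated Multinomial Logit Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns a multinomial logit (MNL) model online pays for accurate attraction estimates with regret. For $N$ items with attractions at most $V$, the best known bounds on the product of the sup-norm error and the square root of regret are $\Omega(\sqrt N)$, for capacity $K\le N/8$, and $O(V^2\sqrt{N\log N}\log NT)$. We close this gap at every capacity and find the leading constant. Under a regret budget $B$, the minimax error is

$$
(1+o(1))\,V\sqrt{\frac{2\kappa N\log N}{B}},\qquad \kappa=\frac{1+KV}{1+(K-1)V}.
$$

This holds as $N\to\infty$ with $V=o(\kappa N\log N)$, for budgets that dominate both the minimax regret and $\kappa N\log N$, up to the largest possible regret. For all finite $N,K,V,T$, we determine the frontier up to universal constants at every budget above twice the minimax regret. As an extension, we close the polynomial gap in the trade-off for revenue estimation.

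## 1 Introduction

In assortment optimization, a seller displays at most $K$ of $N$ products, and each customer buys one of them or leaves. The MNL model (Luce, 1959) describes this choice through a vector $\mathbf v$ of attractions. A seller who does not know $\mathbf v$ wants both low regret over $T$ customers and an accurate final estimate. The two goals conflict, because an unprofitable product can be measured only by displaying it.

Simchi-Levi & Wang (2025) expressed this conflict as a Pareto problem for multi-armed bandits, and Zuo & Qin (2025) carried it to MNL bandits. The closest work to ours is Anonymous (n.d.). For attractions in $[0,V]$, its Theorems 3.2 and 4.2 place the minimax value of $e_T\sqrt{\mathrm{Reg}_T}$ between $c\sqrt N$ and $CV^2\sqrt{N\log N}\log NT$, where $e_T$ is the expected sup-norm error. The lower bound requires $K\le N/8$. The two sides differ by a factor that grows with each of $N$, $V$ and $T$. Two questions remain:

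> *(i) What is the true order of the trade-off in all parameters, and does the capacity affect it?*
> *(ii) How much regret does a given accuracy cost, including the constant?*

### 1.1 Our Contributions

Our answers involve three quantities:

$$
\kappa=\frac{1+KV}{1+(K-1)V},\qquad \rho=\frac{KV}{1+KV},\qquad \Phi=\kappa N\log N+V. \tag{1}
$$

**The frontier up to universal constants.** For budgets $B$ between twice the minimax regret and $\rho T$, the optimal error has order $V\sqrt{\Phi/(\Phi+B)}$. For long horizons, the product metric has order $V^{3/2}\sqrt{N\log N}$ when $K=1$, and $V\sqrt{N\log N+V}$ when $K\ge2$. Thus a second display slot can change the order, while further slots change only the constant.

**The exact constant.** For large $N$, accuracy $e$ costs regret $(2+o(1))\kappa V^2N\log N/e^2$, in the range given in Theorem 4.2. The lower bound follows from a high-probability inequality between realized error and realized regret. The matching estimation procedure runs in polynomial time.

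**Revenue estimation.** For fixed $V$, the trade-off for estimating the revenues of all assortments has order $\sqrt{N\log N}$.

Table 1: Bounds on error $\times\sqrt{\text{regret}}$. The theorems specify the parameter ranges.

| Reference | Target | Upper bound | Lower bound |
|---|---|---|---|
| Anonymous (n.d.) | Attractions | $O(V^2\sqrt{N\log N}\log NT)$ | $\Omega(\sqrt N)$, $K\le N/8$ |
| Anonymous (n.d.) | Revenues, fixed $V$ | $\widetilde O(K\sqrt N)$ | $\Omega(1)$ |
| Theorem 4.2(i), (iii) | Attractions | $O(V\sqrt\Phi)$ | $\Omega(V\sqrt\Phi)$ |
| Theorem 4.2(ii), (iii) | Attractions | $(1+o(1))V\sqrt{2\kappa N\log N}$ | $(1-o(1))V\sqrt{2\kappa N\log N}$ |
| Theorem 5.1 | Revenues, fixed $V$ | $O(\sqrt{N\log N})$ | $\Omega(\sqrt{N\log N})$ |

### 1.2 Related Works

**MNL bandits.** Agrawal et al. (2019) obtain regret $\widetilde O(\sqrt{NT})$ for fixed $V$, and Chen & Wang (2018) prove a matching lower bound for $K\le N/4$. Without a capacity constraint, regret $O(\sqrt T)$ is attainable (Chen et al., 2021). We use regret minimization only as a black box.

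**Estimation-regret trade-offs.** We take two ideas from Anonymous (n.d.): exploring before minimizing regret, and using zero-revenue items in the hard instance. That paper also notes a lower bound $\Omega(V\sqrt{N/T})$ for estimation alone. Ma et al. (2026) bound information by regret in Gaussian bandits and obtain order-optimal intervals for a single functional. Like them, we use several base instances to remove a regret floor. Wang & Zhang (2026) determine a frontier for regularized multi-armed bandits up to a factor $\sqrt{\log N}$. The revised version of Zuo & Qin (2025) finds an exact small-budget variance coefficient for prespecified revenue contrasts at a fixed, known instance. Our constant concerns the minimax sup-norm risk over unknown instances.

**Learning choice models.** Chierichetti et al. (2026) learn the choice probabilities on all slates with an optimal $\Theta(N\log N/\varepsilon^2)$ adaptive queries, with no regret constraint and no compulsory outside option. They also group items of similar weight. Saha & Gaillard (2024) measure attractions against a popular item in place of the outside option. Our final estimator is a one-step correction based on the linear equations behind Luce spectral ranking (Maystre & Grossglauser, 2015). Coordinatewise refinement of a preliminary estimate appears in Chen & Suh (2015).

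### 1.3 Notations

We write $[N]=\{1,\dots,N\}$, $x(S)=\sum_{i\in S}x_i$, and $\|Y\|_{L^2}=(\mathbb EY^2)^{1/2}$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences. The relation $f\asymp g$ means $cg\le f\le Cg$, and hides no logarithms.

## 2 Preliminaries

**MNL choice models.** Let $N\ge2$, $1\le K\le N$ and $V\ge1$. An instance is a pair $(\mathbf v,\mathbf r)\in\mathcal E=[0,V]^N\times[0,1]^N$. The seller knows $N,K,V,T,\mathbf r$ and may randomize. In round $t$ she offers $S_t$ with $|S_t|\le K$ and observes $c_t\in S_t\cup\{0\}$, drawn with probabilities

$$
p_i(S_t)=\frac{v_i}{1+v(S_t)},\qquad v_0=1.
$$

We set $p_i(S)=0$ for items outside $S$. Let $R(S)=\sum_{i\in S}r_ip_i(S)$, let $R^\star=\max_{|S|\le K}R(S)$, and let $\mathrm{gap}(S)=R^\star-R(S)$. For a policy-estimator pair, define

$$
X=\|\widehat{\mathbf v}-\mathbf v\|_\infty,\qquad \Gamma=\sum_{t=1}^T\mathrm{gap}(S_t),\qquad e_T=\mathbb EX,\qquad \mathrm{Reg}_T=\mathbb E\Gamma .
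$$

A purchase has probability at most $\rho\in[1/2,1)$. Hence every gap is at most $\rho$, and $\mathrm{Reg}_T\le\rho T$. Also, $\kappa=1+V$ if $K=1$, and $1<\kappa\le K/(K-1)$ otherwise.

**Pareto optimality.** The minimax regret, the Pareto frontier and the product metric are

$$
\mathcal R_T=\inf\sup_{\mathcal E}\mathrm{Reg}_T,\qquad
\mathcal F_T(B)=\inf\Big\{\sup_{\mathcal E}e_T:\ \sup_{\mathcal E}\mathrm{Reg}_T\le B\Big\},\qquad
\mathcal P_T=\inf\sup_{\mathcal E}e_T\sqrt{\mathrm{Reg}_T}.
$$

The infima range over policy-estimator pairs. Budgets below $\mathcal R_T$ are infeasible, and budgets above $\rho T$ impose no constraint. We write $\bar B=\min\{B,\rho T\}$.

## 3 Fundamental Limits of the Trade-off

**A lower bound on realized error and regret.** We begin with an inequality that holds on most trajectories.

**Theorem 3.1.** *Fix any $K,V,T$ and any policy-estimator pair.*

*(i) For every $N\ge2$, some instance satisfies*
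$$\mathbb P\big(X^2(\Gamma+\Phi)\ge cV^2\Phi\big)\ge 9/10 .$$

*(ii) For every $\varepsilon\in(0,1)$ there are $N_\varepsilon$ and $C_\varepsilon$, depending only on $\varepsilon$, such that for $N\ge N_\varepsilon$ some instance satisfies*
$$\mathbb P\big(X^2(\Gamma+C_\varepsilon\Phi)\ge 2(1-\varepsilon)V^2\kappa N\log N\big)\ge1-\varepsilon .$$

The constant $\kappa$ is the price of information. Displaying a zero-revenue item of attraction near $V$ costs about $p_i$ in regret. It yields Fisher information $p_i(1-p_i)$ about $\log v_i$, and the capacity keeps $1-p_i$ below about $1/\kappa$. The factor $2\log N$ comes from bounding the posterior tails from below by Gaussian tails, which is possible under any sampling rule. The proof is in Appendix A.2.

**The trade-off lower bound.** For $Y\ge0$, Hölder's inequality gives $\mathbb E[X^{2/3}Y^{1/3}]\le(\mathbb EX)^{2/3}(\mathbb EY)^{1/3}$. Therefore

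$$
\mathbb P(X^2Y\ge a)\ge p\quad\Longrightarrow\quad(\mathbb EX)^2\,\mathbb EY\ge p^3a. \tag{2}
$$

Applying (2) to Theorem 3.1 proves the following.

**Corollary 3.2.** *Every budget $B$ satisfies $\mathcal F_T(B)^2\ge cV^2\Phi/(\bar B+\Phi)$. If $N\ge N_\varepsilon$, then also*
$$
\mathcal F_T(B)^2\ge\frac{2(1-\varepsilon)^4V^2\kappa N\log N}{\bar B+C_\varepsilon\Phi}.
$$

For long horizons, the additive term can be removed even when error and regret are evaluated at the same instance (Appendix A.3).

**Theorem 3.3.** *For $N\ge3$, $\liminf_{T\to\infty}\mathcal P_T^2\ge cV^2\Phi$. If also $N\ge N_\varepsilon$, this limit inferior is at least $2(1-\varepsilon)^4V^2\kappa N\log N$.*

## 4 An Algorithm That Attains the Frontier

### 4.1 Algorithms for Pure Estimation

Suppose $\{i\}$ is offered repeatedly and $\widehat q$ is the frequency of no-purchase. We call $\min\{V,1/\widehat q-1\}$ the *direct estimate* of $v_i$. It is expensive when $v_i$ is large, because no-purchases are then rare. For $K\ge2$, our first algorithm pays this cost for only one item. Every step below uses fresh observations.

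**Algorithm 1:** `pilot`$(H,n)$, for a nonempty $H\subseteq[N]$ and at most $n$ rounds.

Let $h=|H|$ and $m=\lfloor n/(3h)\rfloor$. If $K=1$, return the direct estimate $\widetilde v_i$ of each item from $m$ offers. Otherwise:

1. Set $J=\varnothing$. For each $i\in H$ in turn, offer $J\cup\{i\}$ for $m$ rounds. Reset $J=\{i\}$ if $i$ is bought more than $2m/3$ times.
2. If $J=\{j\}$, let $\widetilde v_j$ be the direct estimate from $hm$ offers. Put $\widetilde A=1+\widetilde v(J)$.
3. For each $i\in H\setminus J$, offer $J\cup\{i\}$ for $m$ rounds. Let $\widehat p_i$ be the smaller of $3/4$ and the purchase frequency of $i$. Set $\widetilde v_i=\min\{V,\widetilde A\widehat p_i/(1-\widehat p_i)\}$.

To reach the exact constant, every display slot must hold an item that is being measured. The second algorithm therefore displays similar items together.

**Algorithm 2:** `refine`$(n,\eta)$, for $0<\eta\le1/10$.

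Let $k=\min\{K,\lceil1/\eta\rceil\}$, $Q=\lceil3\eta^{-2}\log(1/\eta)\rceil$ and $s=\lfloor(1-2\eta)nk/N\rfloor$.

1. Compute $\widetilde{\mathbf v}=$ `pilot`$([N],\lfloor\eta n\rfloor)$. Call $i$ *light* if $\widetilde v_i\le\eta^3V$, and output $\widehat v_i=\widetilde v_i$ for light items.
2. Let $u_j=(1-\eta^2)^jV$. Sort the other items into bins according to $\widetilde v_i\in(u_{j+1},u_j]$, $0\le j<Q$. Remove fewer than $k$ items from each bin to make its size a multiple of $k$. Then remove every bin with fewer than $\eta^3N/Q$ items. Estimate the set $H$ of removed items, if nonempty, by `pilot`$(H,\lfloor\eta n\rfloor)$.
3. Make $s$ independent passes. In each pass, partition every remaining bin uniformly at random into $k$-sets, and offer each set once.
4. For $i$ in a bin with upper endpoint $u$, put $\lambda=(1+(k-1)u)/(1+ku)$. Output the projection onto $[0,V]$ of
$$
\widetilde v_i+\frac1{s\lambda}\sum_{t:\,i\in S_t}\Big[(1+\widetilde v(S_t))\mathbb 1\{c_t=i\}-\widetilde v_i\Big], \tag{3}
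$$
where the sum is over the rounds of Step 3.

The algorithm uses at most $2\eta n+sN/k\le n$ rounds.

**Theorem 4.1.** *(i) If $n\ge C\Phi$, Algorithm 1 with $H=[N]$ has expected sup-norm error at most $CV\sqrt{\Phi/n}$ on every instance.*

*(ii) Fix $\eta$. Along any sequence of parameters with $N\to\infty$, $V=o(\kappa N\log N)$ and $n/\Phi\to\infty$, Algorithm 2 satisfies*
$$
\sup_{\mathcal E}\mathbb E\|\widehat{\mathbf v}-\mathbf v\|_\infty\le(1+C\eta+o(1))\,V\sqrt{\frac{2\kappa N\log N}{\rho n}} .
$$

The companions of an item are random, so their pilot errors bias (3) only through an average. That average has no factor $\sqrt{\log N}$ and is therefore negligible. The proof is in Appendix B.2.

### 4.2 Tracing the Pareto Frontier

**Algorithm 3.** Take any horizon-$T$ policy with worst-case regret $U\le B$. Spend the first
$$n=\min\{T,\lfloor(B-U)/\rho\rfloor\}$$
rounds on estimation. Then run the given policy from its start for the remaining rounds.

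Since gaps lie in $[0,\rho]$, the regret is at most $\rho n+U\le B$. This leads to our main theorem, proved in Appendix B.3.

**Theorem 4.2.** *The following statements hold for all capacities $1\le K\le N$.*

*(i) For all $N\ge2$, $V\ge1$, $T\ge1$ and $B>2\mathcal R_T$,*
$$
\mathcal F_T(B)\asymp V\sqrt{\frac{\Phi}{\Phi+\bar B}} .
$$

*(ii) Along any sequence of parameters with $N\to\infty$, $V=o(\kappa N\log N)$, $\Phi=o(\bar B)$ and $\mathcal R_T=o(B)$,*
$$
\mathcal F_T(B)=(1+o(1))\,V\sqrt{\frac{2\kappa N\log N}{\bar B}} .
$$

*(iii) For $N\ge3$ and $T\ge T_0(N,K,V)$, we have $\mathcal P_T\asymp V\sqrt\Phi$. As $N\to\infty$ with $V=o(\kappa N\log N)$, both $\liminf_T\mathcal P_T$ and $\limsup_T\mathcal P_T$ equal $(1+o(1))V\sqrt{2\kappa N\log N}$.*

**Remark 4.1 (Scope).** By (i), the condition $\Phi=o(\bar B)$ says exactly that the error is $o(V)$. The condition on $V$ is automatic when $K=1$. For fixed $V$, the policy of Agrawal et al. (2019) makes Algorithm 3 efficient at all budgets above a threshold of order $\widetilde O(\sqrt{NT})$. For $K=N$, the policy of Chen et al. (2021) extends (i) down to budgets of order $\sqrt T$. Part (iii) requires a long horizon, whereas Corollary 3.2 holds at every horizon.

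## 5 Extension to Revenue Estimation

Define $\mathcal F^{\rm rev}_T(B)$ as $\mathcal F_T(B)$, but with the loss $\max_{|S|\le K}|\widehat R(S)-R(S)|$.

**Theorem 5.1.** *For all $N,K,V,T$ and $B>2\mathcal R_T$,*
$$
c\sqrt{\frac{N\log N}{N\log N+\bar B}}\le\mathcal F^{\rm rev}_T(B)\le C\sqrt{\frac{VN\log N}{VN\log N+\bar B}} .
$$

For fixed $V$ the two sides match, and neither depends on $K$ beyond a constant factor. The proof is in Appendix C.

## 6 Conclusions

We have determined the regret-estimation frontier of MNL bandits up to universal constants at every capacity, and its leading constant for large catalogs. The leading constant remains open in three regimes: bounded $N$; budgets of the order of $\mathcal R_T$ or at most of the order of $\Phi$; and $V$ of order at least $N\log N$ with $K\ge2$. The dependence on $V$ in Theorem 5.1 is also open.

## References

- S. Agrawal, V. Avadhanula, V. Goyal, A. Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*, 2019.
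- Anonymous. Optimal trade-offs between regret and estimation in capacitated multinomial logit bandits. Manuscript under review, n.d.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- X. Chen, Y. Wang. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*, 2018.
- X. Chen, Y. Wang, Y. Zhou. Optimal policy for dynamic assortment planning under multinomial logit models. *Mathematics of Operations Research*, 2021.
- Y. Chen, C. Suh. Spectral MLE: Top-$K$ rank aggregation from pairwise comparisons. *ICML*, 2015.
- F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.
- R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.
- W. Ma, T. T. Cai, Y. Wei. Optimal regret-inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557, 2026.
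- L. Maystre, M. Grossglauser. Fast and accurate inference of Plackett-Luce models. *NeurIPS*, 2015.
- A. Saha, P. Gaillard. Stop relying on no-choice and do not repeat the moves: Optimal, efficient and practical algorithms for assortment optimization. arXiv:2402.18917, 2024.
- D. Simchi-Levi, C. Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. *Management Science*, 2025.
- Z. Wang, Z. Zhang. Regret, regularization, and inference: A three-dimensional trade-off in online experimental design. arXiv:2612.14199, 2026.
- J. Zuo, H. Qin. On Pareto optimality for the multinomial logistic bandit. arXiv:2501.19277, 2025. Revised as *The revenue cost of inference in online assortment optimization*.

## A Proofs for Section 3: Fundamental Limits

### A.1 A Posterior Anti-concentration Lemma

**Lemma A.1.** *Let $0<\delta\le1/4$, $\tau>0$ and $M\ge1$, and let $\theta$ be uniform on $[0,\delta]^M$. Suppose the data $Z$ have a likelihood $L(\theta;Z)$ that is positive and smooth in $\theta$. Suppose also that $-\partial_i^2\log L\le I_i$ on the whole cube, where $I_i\ge0$ depends only on $Z$. Put*
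$$
\Lambda=\frac{\sum_iI_i}{(1-2\delta)M}+\frac{16(\tau+1)^2}{\delta^6}.
$$
*Then every estimator $\widehat\theta(Z)$ satisfies*
$$
\mathbb P\Big(\|\widehat\theta-\theta\|_\infty\le\frac{\tau}{\sqrt\Lambda}\Big)\le\delta+\frac{\tau e^{(\tau+1)^2/2}}{\delta M}. \tag{4}
$$

*Proof.* Put $a=\tau/\sqrt\Lambda$ and $b=(\tau+1)/\sqrt\Lambda\le\delta^3/4$. Let $\mathcal A$ be the event in (4). Call $i$ *usable* if $I_i\le\Lambda$ and $[\widehat\theta_i-b,\widehat\theta_i+b]\subseteq[0,\delta]$. Usability depends only on $Z$.

By averaging, at least $2\delta M$ coordinates have $I_i\le\Lambda$. On $\mathcal A$, such a coordinate is usable unless $\theta_i$ lies within $\delta^3/2$ of an endpoint. The expected number of coordinates this close to an endpoint is $\delta^2M$. By Markov's inequality,
$$
\mathbb P(\mathcal A\text{ holds and fewer than }\delta M\text{ coordinates are usable})\le\delta. \tag{5}
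$$

Now fix $Z$, a usable $i$, and the other coordinates of $\theta$. For $|x|\le b$, let $f(x)$ be the likelihood at $\theta_i=\widehat\theta_i+x$. The function $f(x)e^{\Lambda x^2/2}$ is log-convex, hence convex. So $\psi(x)=(f(x)+f(-x))e^{\Lambda x^2/2}$ is even and convex, and is nondecreasing on $[0,b]$. It follows that
$$
\int_{|x|\le a}f\le\frac{\psi(a)\,\tau}{\sqrt\Lambda},\qquad
\int_{a<|x|\le b}f\ge\frac{\psi(a)\,e^{-(\tau+1)^2/2}}{\sqrt\Lambda}.
$$

Let $\mathcal A_i$ be the event that $i$ is the only coordinate whose error exceeds $a$. The posterior density is proportional to $L$. Integrating over the other coordinates gives
$$
\mathbb P(\mathcal A_i\mid Z)\ge\tau^{-1}e^{-(\tau+1)^2/2}\,\mathbb P(\mathcal A\mid Z).
$$
The events $\mathcal A_i$ are disjoint. Hence $\mathbb P(\mathcal A\mid Z)\le\tau e^{(\tau+1)^2/2}/(\delta M)$ whenever at least $\delta M$ coordinates are usable. Together with (5), this proves (4). ∎

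We use two choices of parameters.

- **Choice (a).** Take $\delta=1/20$ and $\tau=c_0\sqrt{\log(2M)}$ with $c_0=1/2200$. Then $\tau e^{(\tau+1)^2/2}\le\tau e^{\tau^2+1}\le2ec_0M$. So the right side of (4) is at most $1/10$ for every $M\ge1$.
- **Choice (b).** Fix $\delta$ and take $\tau=\sqrt{2(1-\delta)\log M}$. The last term of (4) equals $\delta^{-1}\tau e^{\tau+1/2}M^{-\delta}$, which tends to zero as $M\to\infty$.

### A.2 Proof of Theorem 3.1

**The instances.** Split $[N]$ into a block $G$ and a set $H$ of zero-revenue items. We use two types of block.

- *Type I* has $K$ items of attraction $V$ and revenue $1$. Here $R^\star=\rho$, and we put $\omega=1$.
- *Type II* has $g$ items of attraction $1/2$ and revenue $1$, where $1\le g<K$. Here $R^\star=g/(g+2)$, and we put $\omega=R^\star$.

When $N\ge3$, the block also contains one *tie item*, needed only in Appendix A.3. In Type I it is a further copy of the block items. In Type II it has attraction $1/2$ and revenue $R^\star$. It does not change $R^\star$ in either case.

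Let $p_H(S)=\sum_{i\in H}p_i(S)$. For any attractions in $[0,V]$ on $H$,
$$
\mathrm{gap}(S)\ge\omega\,p_H(S). \tag{6}
$$
In Type I, this holds because $R(S)+p_H(S)$ is the purchase probability, which is at most $\rho=R^\star$. In Type II, it holds because $R(S)=(1-p_H(S))R(S\setminus H)\le(1-p_H(S))R^\star$.

**Information is bounded by regret.** Let $M=|H|$ and $v_i=Ve^{-\theta_i}$ for $i\in H$, with $\theta\in[0,\delta]^M$. Let $Z$ consist of the trajectory and the seller's random seed. Up to a factor free of $\theta$, the likelihood is $\prod_tp_{c_t}(S_t)$. Thus
$$
-\partial_i^2\log L=\sum_tp_i(S_t)(1-p_i(S_t)).
$$
For $i\in S\cap H$, put $W=v(S\setminus\{i\})\le(K-1)V$. Then
$$
1-p_i(S)\le e^\delta\frac{1+W}{1+W+V}\le\frac{e^\delta}{\kappa}.
$$
Let $\bar p_i$ denote the choice probability at $\theta=0$. Throughout the cube, $e^{-\delta}\bar p_i\le p_i\le e^\delta\bar p_i$. So Lemma A.1 applies with $I_i=e^{2\delta}\kappa^{-1}\sum_t\bar p_i(S_t)$. By (6), for every $\theta$ and every trajectory,
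$$
\sum_{i\in H}I_i\le\frac{e^{3\delta}\,\Gamma}{\kappa\omega}.
$$

Project $\widehat v_i$ onto $[e^{-\delta}V,V]$ and write the result as $Ve^{-\widehat\theta_i}$. Then
$$X\ge X_H:=\max_{i\in H}|\widehat v_i-v_i|\ge e^{-\delta}V\|\widehat\theta-\theta\|_\infty .$$
Outside the event in (4), we have $X_H^2\Lambda\ge e^{-2\delta}V^2\tau^2$, and therefore
$$
X_H^2\big(\Gamma+16\delta^{-6}\kappa M(\tau+1)^2\big)\ge(1-2\delta)e^{-5\delta}\,\omega\kappa V^2M\tau^2. \tag{7}
$$
Since (4) is an average over $\theta$, the same probability bound holds for some fixed $\theta$.

**Part (ii).** Let $g=\lceil2/\delta\rceil$. Use Type I if $K\le g$ and Type II otherwise. Then $\omega\ge1-\delta$ and $M\ge N-g-1$. Apply (7) with Choice (b), taking first $\delta$ small and then $N$ large in terms of $\varepsilon$.

**Part (i), when $V\le\kappa N\log N$.** This case includes $K=1$. Use Type I if $K=1$, and Type II with $g=1$ otherwise. Then $\omega\ge1/3$ and $M\ge N/3$. Under Choice (a), both $\kappa M\tau^2$ and $\kappa M(\tau+1)^2$ have order $\Phi$. So (7) gives the claim.

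**Part (i), when $V>\kappa N\log N$.** Now $K\ge2$ and $V\le\Phi\le2V$. Use Type II with $g=1$, and give all items of $H$ the same attraction $Ve^{-\theta}$, for a scalar $\theta\in[0,1/20]$. Then
$$-\partial_\theta^2\log L=\sum_tp_H(S_t)(1-p_H(S_t)).$$
We have $1+v(G)\le2$. Hence any $S$ that meets $H$ satisfies $1-p_H(S)\le3/V$ and $p_H(S)\ge1/4$. By (6), its gap is at least $1/12$. We may therefore take
$$I_1=\frac3V\,\#\{t:S_t\cap H\ne\varnothing\}\le\frac{36\,\Gamma}{V}.$$
Apply Lemma A.1 in dimension one with Choice (a). Then $\Lambda\le C(\Gamma+V)/V$. For some $\theta$, it follows that $X_H^2(\Gamma+V)\ge cV^3$ with probability at least $9/10$. ∎

### A.3 Proof of Theorem 3.3

Fix $N\ge3$, $K$, $V$ and $\varepsilon$. In this proof, asymptotic notation refers to $T\to\infty$ and is uniform in the policy and in $\theta$. Appendix A.2 supplies an instance $\mathbf v$ with a tie item such that
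$$\mathbb P_{\mathbf v}\big(X_H^2(\Gamma+b)\ge a\big)\ge p .$$
Here $a,b,p$ are the constants from either part of Theorem 3.1, and they do not depend on $T$.

Let $\Delta=T^{-2/3}$. Define instances $\mathbf v^+$ and $\mathbf v^-$ with the same revenues and the same attractions on $H$. In Type I, choose two distinct block items, and lower the attraction of the first by $\Delta$ in $\mathbf v^+$ and that of the second in $\mathbf v^-$. In Type II, change the attraction of one revenue-one item by $\pm\Delta$.

The choice probabilities of all displayed options are bounded away from zero. By the chain rule, the KL divergence between the laws of $Z$ under $\mathbf v$ and $\mathbf v^\pm$ is $O(T\Delta^2)=o(1)$. By Pinsker's inequality, the total variation distance is $o(1)$.

Every gap under $\mathbf v$ is either zero or bounded away from zero, and the perturbations change gaps by $O(\Delta)$. So on each trajectory, the regrets computed under $\mathbf v^\pm$ satisfy $\Gamma^\pm\ge(1-o(1))\Gamma$. By (2), both perturbed instances satisfy
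$$
e_T^2(\mathrm{Reg}_T+b)\ge(1-o(1))\,p^3a. \tag{8}
$$

Next, every assortment has gap $\Omega(\Delta)$ under at least one perturbation. It suffices to check those that are optimal under $\mathbf v$.

- In Type I they are the $K$-subsets of $G$. Each contains one of the two perturbed items, while the optimal revenue stays equal to $\rho$.
- In Type II they are $G$ with and without the tie item. Including that item loses $\Omega(\Delta)$ under $\mathbf v^+$, and omitting it loses $\Omega(\Delta)$ under $\mathbf v^-$.

Thus $\Gamma^++\Gamma^-=\Omega(T^{1/3})$ on every trajectory. For one of the two signs, $\Gamma^\pm=\Omega(T^{1/3})$ with $\mathbb P_{\mathbf v}$-probability at least $1/2$. By the total variation bound, that perturbed instance has $\mathrm{Reg}_T=\Omega(T^{1/3})$. For this instance $b=o(\mathrm{Reg}_T)$, and (8) proves the theorem. ∎

## B Proofs for Section 4: Optimal Algorithm

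We use two standard consequences of Bernstein's inequality (Boucheron et al., 2013, Corollary 2.6 and Theorem 2.10). Suppose each of $\bar Y_1,\dots,\bar Y_h$ is an average of $m$ i.i.d. centered variables with variance at most $\sigma^2$ and absolute value at most $b$. Different averages may be dependent. With $\ell=\log(2h)$,
$$
\mathbb E\max_i|\bar Y_i|\le\sqrt{\frac{2\sigma^2\ell}{m}}+\frac{b\ell}{m},\qquad
\big\|\max_i|\bar Y_i|\big\|_{L^2}\le C\Big(\sqrt{\frac{\sigma^2\ell}{m}}+\frac{b\ell}{m}\Big). \tag{9}
$$
The second bound follows from a union bound and integration of the tail.

### B.1 Analysis of the Pilot

**Lemma B.1.** *Run Algorithm 1 with $n\ge C\kappa h\log(2h)$. Let $I\subseteq H$ be a fixed nonempty set on which $v_i\le\beta V$, where $\beta\le1$. Put $x=\kappa h\log(2|I|)/n$. Then*
$$
\big\|\max_{i\in I}|\widetilde v_i-v_i|\big\|_{L^2}\le CV\big(\sqrt{\beta x}+x+\sqrt{V/n}\big).
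$$

*Proof.* Let $q=1/(1+v_i)$. A direct estimate equals $1/q'-1$, where $q'=\max\{\widehat q,1/(1+V)\}$. Its error is
$$
\frac{|q'-q|}{qq'}\le(1+V)(1+v_i)\,|\widehat q-q|. \tag{10}
$$
The variable $(1+v_i)\mathbb 1\{c_t=0\}$ has variance $v_i$ and is at most $2V$. For $K=1$ we have $\kappa=1+V$, so (9) and (10) prove the lemma.

Let $K\ge2$. By Hoeffding's inequality, all purchase frequencies tested in Step 1 are within $1/12$ of their conditional means, except with probability $2he^{-m/72}$. We may assume $m\ge144\log(2h)$. The exceptional event then contributes at most $Ve^{-m/288}\le CV/m\le CVx$ to the norm.

Condition on an outcome of Step 1 outside this event, and write $A=1+v(J)$. A reset to $\{i\}$ implies $v_i/(A+v_i)>7/12$, so resets increase $A$. If $i$ causes no reset, then $v_i/(A+v_i)\le3/4$. Hence the final $A\le2V$ satisfies $p_i:=v_i/(A+v_i)\le3/4$ for all $i\in H\setminus J$.

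By (10), $\|\widetilde A-A\|_{L^2}\le CV\sqrt{V/n}$. This also covers the item in $J$. On $[0,3/4]$, the map $p\mapsto p/(1-p)$ is at most $3$ and is $16$-Lipschitz. So for $i\notin J$,
$$
|\widetilde v_i-v_i|\le3|\widetilde A-A|+16A|\widehat p_i-p_i| .
$$
Truncation at $3/4$ does not increase $|\widehat p_i-p_i|$. For $i\in I$, the variable $A\mathbb 1\{c_t=i\}$ is at most $2V$ and has variance at most $Av_i\le2\beta V^2$. Now apply (9). ∎

### B.2 Proof of Theorem 4.1

Part (i) is Lemma B.1 with $I=H=[N]$ and $\beta=1$.

For part (ii), put $\epsilon_n=V\sqrt{2\kappa N\log N/(\rho n)}$, so that $\epsilon_n=o(V)$. All $o(\cdot)$ terms are uniform over instances, with $\eta$ fixed. Let $\mathbf d=\widetilde{\mathbf v}-\mathbf v$ and $D=\|\mathbf d\|_\infty$. Lemma B.1, applied to $I=[N]$ and then to singletons, gives
$$
\|D\|_{L^2}\le C\eta^{-1/2}\epsilon_n,\qquad
\frac1N\,\mathbb E\|\mathbf d\|_1\le CV\sqrt{\frac{\kappa N+V}{\eta n}}=o(\epsilon_n). \tag{11}
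$$
Let $\mathcal G=\{D\le\eta^5V\}$. Errors never exceed $V$. By Markov's inequality applied to $D^2$, the complement of $\mathcal G$ contributes at most $C\eta^{-11}\epsilon_n^2/V=o(\epsilon_n)$ to the risk. On $\mathcal G$, we bound the maximum error in each of the three classes of items.

**Light items.** These belong to the deterministic set $\{i:v_i\le2\eta^3V\}$. By Lemma B.1 with $\beta=2\eta^3$, they contribute at most $(C\eta+o(1))\epsilon_n$.

**Removed items.** Their number is at most $Qk+\eta^3N\le2\eta^3N$ for large $N$. By Lemma B.1, applied conditionally on Step 1, they contribute at most $(C\eta+o(1))\epsilon_n$.

**Binned items.** Condition on an outcome of Step 1 in $\mathcal G$. Fix a remaining bin $G$ with upper endpoint $u$, and an item $i\in G$. Since $u>\eta^3V$, every $j\in G$ satisfies $\widetilde v_j\le u$ and $|v_j-u|\le2\eta^2u$.

Put $w=1+(k-1)u$, so that $\lambda=w/(w+u)$. Let $S$ be the set containing $i$ in one pass, let $p=p_i(S)$, and let $Y$ be the corresponding summand in (3). The $s$ summands are conditionally i.i.d. With universal implied constants,
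$$
p=(1+O(\eta^2))\frac{u}{w+u},\qquad 1-p=(1+O(\eta^2))\lambda. \tag{12}
$$

*Bias.* Since $p(1+v(S))=v_i$,
$$
\mathbb E[Y\mid S]=-(1-p)\,d_i+p\,d(S\setminus\{i\}).
$$
The last term vanishes if $k=1$. If $k\ge2$, then $p/\lambda\le Cu/w\le C/(k-1)$, and each other member of $G$ lies in $S$ with probability $(k-1)/(|G|-1)$. By (12), in either case,
$$
\Big|d_i+\frac{\mathbb EY}{\lambda}\Big|\le C\eta^2D+\frac{C\|\mathbf d\|_1}{\eta^3N/Q-1}.
$$
The right side depends on neither $i$ nor $G$. By (11), its expectation is at most $(C\eta+o(1))\epsilon_n$.

*Fluctuation.* If $i$ is bought, then $Y=1+\widetilde v(S\setminus\{i\})\in[0,w]$. Otherwise $Y=-\widetilde v_i\in[-u,0]$. By (12),
$$
\frac{\mathbb EY^2}{\lambda^2}\le(1+C\eta^2)\frac{uw^2+wu^2}{(w+u)\lambda^2}=(1+C\eta^2)\frac{u(1+ku)^2}{1+(k-1)u}.
$$
The last fraction increases with $u$. At $u=V$ it equals $kV^2\kappa_k/\rho_k$, where $\kappa_k$ and $\rho_k$ are defined by (1) with $k$ in place of $K$. If $k<K$, then $k\ge1/\eta$, and
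$$
\frac{\kappa_k}{\rho_k}\le\frac{k+1}{k-1}\le1+C\eta\le(1+C\eta)\frac\kappa\rho .
$$
So in all cases $\mathrm{Var}(Y/\lambda)\le(1+C\eta)kV^2\kappa/\rho$. Also $|Y|/\lambda\le(1+kV)\kappa_k\le4kV\kappa$.

We have $s=(1-2\eta-o(1))nk/N$. By the first bound in (9), the expected maximum centered fluctuation over all binned items is at most
$$
\sqrt{\frac{2(1+C\eta)kV^2\kappa\log(2N)}{\rho s}}+\frac{8kV\kappa\log(2N)}{s}\le(1+C\eta+o(1))\,\epsilon_n .
$$
Here the second term is $O(\epsilon_n^2/V)=o(\epsilon_n)$. Projection onto $[0,V]$ cannot increase the error. Adding all contributions proves part (ii). ∎

### B.3 Proof of Theorem 4.2

The lower bounds follow from Corollary 3.2 and Theorem 3.3, since $\varepsilon$ is arbitrary. We prove the upper bounds.

**Part (i).** In Algorithm 3, choose a policy with $U\le B/2$. Then $n+1\ge\bar B/2$. Use Algorithm 1 if $n\ge C\Phi$, and output zero otherwise. In both cases the error is at most
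$$CV\sqrt{\Phi/(\Phi+n)}\le CV\sqrt{\Phi/(\Phi+\bar B)} .$$

**Part (ii).** Choose policies with $U=o(B)$. Then $\rho n=(1+o(1))\bar B$. Apply Theorem 4.1(ii), take the limit superior along the sequence, and let $\eta\to0$.

**Part (iii).** Spend all $T$ rounds on estimation. Combine Theorem 4.1 with $\mathrm{Reg}_T\le\rho T$, and again let $\eta\to0$ for the exact constant. ∎

## C Details of Section 5: Revenue Estimation

**Lower bound.** Let $v_1=r_1=1$. For $i\in H=[N]\setminus\{1\}$, let $r_i=1/4$ and $v_i=e^{-\theta_i}$. Then $R^\star=1/2$ and
$$R(S)=(1-p_H(S))R(S\setminus H)+p_H(S)/4,$$
so $\mathrm{gap}(S)\ge p_H(S)/4$. As in Appendix A.2, we may take $I_i=e^\delta\sum_t\bar p_i(S_t)$. This gives $\sum_iI_i\le4e^{2\delta}\Gamma$.

The singleton revenue $R(\{i\})=1/(4+4e^{\theta_i})$ has derivative bounded away from zero on $[0,\delta]$. Projecting $\widehat R(\{i\})$ onto its range and inverting yields an estimator $\widehat\theta$ whose sup-norm error is at most $C$ times the revenue loss. Lemma A.1 with Choice (a), followed by (2), gives the lower bound.

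**Upper bound.** As in Appendix B.3, it suffices to attain error $C\sqrt{VN\log N/n}$ in $n\ge3N$ rounds. Put $m=\lfloor n/(3N)\rfloor$. Retire an item once it has been bought $m$ times or has been on display during $Km$ no-purchases. Always display $K$ unretired items, or all of them if fewer remain.

There are at most $Nm$ purchases, and at most $Nm$ no-purchases with a full display. The last item to retire appears in every smaller display, so at most $Km$ no-purchases occur with such displays. All items therefore retire within $3Nm\le n$ rounds.

Fix $i$ and consider the rounds in which $i$ is displayed and $c_t\in\{0,i\}$. Given the past, each is a purchase with probability $v_i/(1+v_i)$, whatever else is displayed. Extend these outcomes to an infinite i.i.d. sequence. Let $a_j$ and $b_j$ count the purchases and no-purchases among the first $j$. At retirement, output $\widehat v_i=\min\{V,a_j/b_j\}$.

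The centered random walk $\xi_j=a_j-v_ib_j$ has steps bounded by $V$, each of variance $v_i$. Put $w_i=v_i+1/K$ and $j^\star=\lceil4m(1+v_i)/w_i\rceil$. Then $j^\star v_i\le10mV$. For $0<z\le1/2$, the maximal form of Bernstein's inequality gives
$$
\mathbb P\Big(\max_{j\le j^\star}|\xi_j|>zm\Big)\le2\exp\Big(-\frac{z^2m^2}{20mV+2Vzm/3}\Big)\le2e^{-z^2m/(21V)} .
$$
Suppose this event does not occur. For $j\le j^\star$, up to and including retirement, we have $a_j\le m$, $v_ib_j\le3m/2$ and $b_j/K\le m$. Hence $j\le m+5m/(2w_i)<j^\star$, so retirement occurs before step $j^\star$. At retirement, either $b_j=Km$ or $v_ib_j\ge m/2$. Thus $w_ib_j\ge m/2$, and
$$|\widehat v_i-v_i|\le|\xi_j|/b_j\le2zw_i .$$

Let $\widehat R$ be the plug-in revenue. If the last bound holds for all $i$, then every $S$ with $|S|\le K$ satisfies
$$
|\widehat R(S)-R(S)|=\frac{\big|\sum_{i\in S}(\widehat v_i-v_i)(r_i-\widehat R(S))\big|}{1+v(S)}\le2z\,\frac{v(S)+|S|/K}{1+v(S)}\le2z .
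$$
So the loss, which is at most $1$, exceeds $2z$ with probability at most $2Ne^{-z^2m/(21V)}$. Integrating this tail bounds its expectation by $C\sqrt{V\log N/m}\le C\sqrt{VN\log N/n}$. ∎
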